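\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{{\rm pr}}

\begin{document}

\title{Counting frequent change-points in means and slopes under unknown exchangeable noise: the exact order of the overestimation probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate Isolate-Detect (MID) is consistent when the noise is Gaussian and the threshold is well chosen. We determine how much of this guarantee survives when the $T$ noise vectors are only known to be exchangeable. Fix an integer $\delta_0\ge2$, and consider any estimator that detects large changes at least $\delta_0$ apart in Gaussian noise. For each $N$ with $N+1\le T/(8\delta_0)$, there is a signal with $N$ change-points and an i.i.d.\ noise under which it overestimates $N$ with probability at least of order $T^{1-\delta_0}$ for changes in mean, and $(N+1)T^{1-\delta_0}$ for changes in slope. We construct an estimator that attains both rates for every signal, every exchangeable noise, every dimension and every fixed aggregation norm. It compares each fitted change with the residuals of the same fit and uses no noise level. In Gaussian noise it keeps the signal condition and the localisation rates of MID, up to constants, once the spacing is at least two for means and three for slopes. If the noise distribution may instead differ between segments, an overestimation probability of order $1/T$ for means requires spacing of order $\log T$. The constants are large, and the results are theoretical.
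\end{abstract}

\noindent{\bf Keywords:} Change-point detection; distribution-free inference; exchangeability; minimax lower bound; piecewise-linear structure.

\section{Introduction}\label{sec:intro}

A short segment in a fitted signal may be a real change in structure, or it may be a few unusual noise values that happen to be adjacent. A Gaussian model decides between the two by assumption, since it excludes large noise values. Methods designed for frequent changes rely most heavily on this assumption. It is therefore natural to ask how close together change-points can be if they are to be counted without it.

We observe
\begin{equation}\label{eq:model}
X_t=f_t+\epsilon_t\in\mathbb R^d,\qquad t=1,\dots,T,
\end{equation}
where $f$ is deterministic. In Scenario (S1) the signal is piecewise-constant and we put $k=0$. In Scenario (S2) it is continuous and piecewise-linear and we put $k=1$. For $k+1\le t\le T-1$, write
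\[
Dx_t=x_{t+1}-x_t\quad(k=0),\qquad Dx_t=x_{t+1}-2x_t+x_{t-1}\quad(k=1).
\]
The set of change-points is $R=\{t:Df_t\ne0\}=\{r_1<\dots<r_N\}$, so every sequence $f$ is a legitimate signal. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, put $r_0=0$ and $r_{N+1}=T$, and let
\[
\delta_T=\min_{0\le j\le N}(r_{j+1}-r_j),\qquad \Delta_j=\|Df_{r_j}\|,\qquad \underline f_T=\min_{1\le j\le N}\Delta_j ,
\]
with $\underline f_T=\infty$ if $N=0$.

Anastasiou and Papanastasiou (2022) introduced Multivariate Isolate-Detect (MID), which extends the univariate method of Anastasiou and Fryzlewicz (2022). Their theory uses the $L_\infty$ norm, independent Gaussian noise, and a threshold in a range that depends on the noise and the signal. If $\delta_T^{k+1/2}\underline f_T$ exceeds a large multiple of $\sqrt{\log(Td^{1/4})}$, they show that with probability $1-\mathcal O(1/T)$,
\begin{equation}\label{eq:MID}
\hat N=N,\qquad \max_j|\hat r_j-r_j|^{k+1/2}\Delta_j^{q_j}\le C\sqrt{\log(Td^{1/4})}.
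\end{equation}
Here $\Delta_j^{q_j}\le\Delta_j$ is the change in the component that triggered the detection. To avoid a misspecified threshold, they also propose permuting the data within each tested interval, following Antoch and Hu\v skov\'a (2001). They give no theory for this variant.

For Gaussian mean changes, optimal signal conditions are known in one dimension (Verzelen et al., 2023) and in high dimensions (Pilliat et al., 2023). Frick et al.\ (2014) control the probability of overestimating $N$ within a known exponential family. Fryzlewicz (2024a) and Gavioli-Akilagun and Fryzlewicz (2023) give related guarantees that cover changes in slope, under conditions on the tails of the noise.

Distribution-free control in finite samples has been obtained from signs (Jula Vanegas et al., 2022; Fryzlewicz, 2024b), from ranks (Cui et al., 2025), and from conformal $p$-values (Hore and Ramdas, 2026). The last paper also shows that, in its model, only lower confidence bounds for $N$ can be informative. All four methods remain valid when each segment has its own distribution. As we show in Section~\ref{sec:local}, this generality forces the spacing to be of order $\log T$ if the error probability is to be $\mathcal O(1/T)$. Permuting the whole sequence, as in Arias-Castro et al.\ (2018), tests the hypothesis $N=0$. It does not directly give a count, because the data cease to be exchangeable once a change is present.

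In this paper we assume only that $(\epsilon_1,\dots,\epsilon_T)$ is \emph{exchangeable}, as it is when the noise vectors are i.i.d. No moments, symmetry or independence between components are needed. Our results are governed by
\begin{equation}\label{eq:rate}
\alpha_T=(N+1)^k\,T^{1-\delta_0},
\end{equation}
where the fixed integer $\delta_0\ge2$ is the smallest spacing that we wish to resolve. There are three of them.

First, the signal condition of MID can be checked on the fit. Take any segmentation with spacing at least $\delta_0$, however it was found, and replace $\sqrt{\log(Td^{1/4})}$ by the multiscale norm of its own residuals. With probability $1-\mathcal O(\alpha_T)$, the fitted changes that satisfy the resulting condition correspond to distinct true changes nearby (Theorem~\ref{thm:cert}).

Second, the largest segmentation that passes this check recovers \eqref{eq:MID} in Gaussian noise, provided that $\delta_T\ge2$ in (S1) and $\delta_T\ge3$ in (S2) (Theorem~\ref{thm:est} and Corollary~\ref{cor:gauss}).

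Third, for $N+1\le T/(8\delta_0)$, no estimator that detects large changes at spacing $\delta_0$ in Gaussian noise has a worst-case overestimation probability of smaller order than $\alpha_T$ (Theorem~\ref{thm:lower}). To our knowledge, no earlier distribution-free count has a vanishing error probability at bounded spacing.

Several ingredients come from earlier work. Judging a fit by a multiscale norm of its residuals follows Davies and Kovac (2001). Selecting a model by a ratio of retained to discarded contrasts is the idea of the steepest-drop rule of Fryzlewicz (2020). Hao et al.\ (2021) use a minimal segment length to estimate the noise variance among frequent changes. Our lower bound uses rare contamination, in the tradition of Bahadur and Savage (1956). The main new step is a rearrangement argument, which shows that a fit with spacing at least two is very unlikely to hide many large noise values, whatever the true signal is.

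Section~\ref{sec:main} defines the estimator and states the upper and lower bounds. Section~\ref{sec:variants} treats other norms, computation and local calibration, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Methodology and Theory}\label{sec:main}

\subsection{Methodology}

Two examples explain the rate \eqref{eq:rate}. In (S1), $\delta_0$ adjacent and equal outliers look like a new segment. If outliers occur with probability about $1/T$, such a run appears somewhere with probability about $T^{1-\delta_0}$. More frequent outliers would produce more runs. They would also produce isolated spikes, which no fit with spacing $\delta_0$ can absorb, so the residuals would reveal them.

In (S2), suppose that the slope increases by $\delta_0$ at time $r$. Adding the values $\delta_0-1,\delta_0-2,\dots,1$ from time $r$ onwards cuts off the corner and leaves two kinks $\delta_0$ apart. This takes one outlier fewer than in (S1), but it must happen at a true kink or at the start of the data. This accounts for the factor $N+1$.

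We now describe the method. All intervals are intervals of integers. The multiscale norm of a sequence $x$ on an interval $J$ is
\[
M_J(x)=\max_{I\subseteq J}\ |I|^{-1/2}\Big\|\sum_{t\in I}x_t\Big\|,
\]
where $I$ runs over the non-empty subintervals of $J$. We write $M=M_{[1,T]}$.

A \emph{candidate} is a set $B=\{b_1<\dots<b_n\}\subseteq[1,T-1]$, possibly empty, such that
\[
\delta(B)=\min_{0\le j\le n}(b_{j+1}-b_j)\ge\delta_0,\qquad b_0=0,\quad b_{n+1}=T.
\]
We assume throughout that $T\ge\delta_0$. The segments of $B$ are $J_j=[b_j+1-k,\,b_{j+1}]\cap[1,T]$ for $0\le j\le n$. In (S2), neighbouring segments share an end-point.

Let $p_j$ be the least squares polynomial of degree at most $k$ fitted to $X$ on $J_j$, component by component. Let $\hat\theta_j$ be the coefficient of $t^k$ in $p_j-p_{j-1}$, and put
\[
\hat\Delta_j=\|\hat\theta_j\|,\qquad \zeta(B)=\max_{0\le j\le n}M_{J_j}(X-p_j).
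\]
For an integer $\delta\in[\delta_0,\delta(B)]$, we say that $b_j$ is \emph{certified at scale $\delta$} if
\begin{equation}\label{eq:cert}
\delta^{k+1/2}\hat\Delta_j>K\zeta(B),
\end{equation}
where $K$ is the constant of Theorem~\ref{thm:cert}. The candidate $B$ is \emph{certified} if all its points are certified at scale $\delta(B)$. The empty set is always certified.

Our estimator $\hat B=\{\hat r_1<\dots<\hat r_{\hat N}\}$ is a certified candidate with the largest number of points. Among these we take one with the smallest $\zeta(B)$, and we break any remaining ties lexicographically.

\subsection{Theory}

\subsubsection{Upper bounds}

The first theorem places no condition on the signal. Its proof is in Appendix~\ref{app:cert}.

\begin{theorem}\label{thm:cert}
Fix an integer $\delta_0\ge2$. There are constants $K$ and $C$, depending only on $\delta_0$, such that the following holds in (S1) and (S2), for every $T$, $d$, norm, signal and exchangeable noise. With probability at least $1-C\alpha_T$, simultaneously for all candidates $B$ and all integers $\delta\in[\delta_0,\delta(B)]$, there is an injective map from the points of $B$ certified at scale $\delta$ into $R$ that moves each point by less than $\delta$.
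\end{theorem}

Since the statement is simultaneous in $B$, it applies to the output of any algorithm, including MID with a threshold chosen after looking at the data, provided that this output has spacing at least $\delta_0$. The number of points certified at a given scale is a lower confidence bound for $N$. The smallest scale at which $b_j$ is certified is the radius of a confidence interval around $b_j$. Weak changes may be present, and only the certified points are counted.

For detection we use the following assumption, in which $z>0$ is not an input of the method.
\begin{itemize}
\item[(A)] $\delta_T\ge\delta_0$ and $\delta_T^{k+1/2}\underline f_T>(8K+648)z$.
\end{itemize}

\begin{theorem}\label{thm:est}
Fix an integer $\delta_0\ge2$ and let the noise be exchangeable. For every signal, $\Prob(\hat N>N)\le C\alpha_T$. If (A) holds, then $\hat N\ge N$ on the event $\{M(\epsilon)\le z\}$, and
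\[
\Prob\Big(\hat N=N,\ \max_j|\hat r_j-r_j|^{k+1/2}\Delta_j\le216z\Big)\ge1-\Prob\big(M(\epsilon)>z\big)-C\alpha_T .
\]
\end{theorem}

Up to constants, the estimator therefore behaves as if it had been given a quantile of $M(\epsilon)$ as its threshold.

\begin{corollary}\label{cor:gauss}
Use the $L_\infty$ norm and $\delta_0=k+2$. Let the $\epsilon_t$ be i.i.d.\ centred Gaussian vectors with any covariance matrix whose diagonal entries are at most $\sigma^2$, where $\sigma>0$ is unknown. There are absolute constants $C_1,C_2,C_3$ such that, if $\delta_T\ge k+2$ and $\delta_T^{k+1/2}\underline f_T\ge C_1\sigma\sqrt{\log(Td^{1/4})}$, then
\[
\Prob\Big(\hat N=N,\ \max_j|\hat r_j-r_j|^{k+1/2}\Delta_j\le C_2\sigma\sqrt{\log(Td^{1/4})}\Big)\ge1-\frac{C_3}{T}.
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:est}. The corollary has the signal condition, the localisation rates and the probability of \eqref{eq:MID}. Its spacing requirement is weaker than the bound $\delta_T>3$ used in the proof for MID. If the noise is exchangeable but not Gaussian, the same estimator still overestimates $N$ with probability $\mathcal O(1/T)$.

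\subsubsection{Lower bounds}

The estimator that always returns zero never overestimates, so a lower bound must ask for some power. Let $F>0$. We call a possibly randomised estimator $\tilde N$ \emph{$(\delta_0,F)$-sensitive} if $\Prob(\tilde N\ge N)\ge1/2$ whenever the noise is i.i.d.\ standard Gaussian, $\delta_T\ge\delta_0$ and $\underline f_T\ge F$. This is a weak requirement, because $F$ may be arbitrarily large and may depend on $T$ and $d$.

\begin{theorem}\label{thm:lower}
Let $\delta_0\ge1$ and $N\ge0$ be integers with $8\delta_0(N+1)\le T$, and let $F>0$. In (S1) and (S2), for every dimension and norm, there exist
\begin{itemize}
\item a signal with exactly $N$ change-points, $\delta_T\ge\delta_0$ and $\underline f_T\ge F$, and
\item a symmetric distribution within total variation distance $1/T$ of the standard Gaussian one,
\end{itemize}
such that, under i.i.d.\ noise from this distribution, every $(\delta_0,F)$-sensitive estimator satisfies
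\[
\Prob(\tilde N>N)\ge c\min\big\{1,\ (N+1)^kT^{1-\delta_0}\big\}.
\]
The constant $c>0$ depends only on $\delta_0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The noise used there has mean zero and a finite diagonal covariance matrix, so it belongs to the general model for which MID was proposed.

By Theorem~\ref{thm:est}, our estimator is $(\delta_0,F)$-sensitive once $F$ exceeds a constant multiple of the median of $M(\epsilon)$ under standard Gaussian noise. For fixed $\delta_0\ge2$, all such $F$, and $N$ in the stated range, $\alpha_T$ is thus the exact order of the minimax overestimation probability. Restricting attention to larger changes does not improve it.

In particular, spacing one is impossible in both scenarios. For means, spacing two suffices however many changes there are. For slopes, spacing three always suffices. At spacing two the error vanishes if $N=o(T)$, and it stays bounded away from zero if $N$ is a small fixed fraction of $T$.

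\section{Practicalities and variants}\label{sec:variants}

\subsection{Mean-dominant norms}

Every mean-dominant norm $L$ in the sense of Carlstein (1988) defines a norm $\|x\|=L(|x_1|,\dots,|x_d|)$. The three theorems therefore cover every such aggregation rule, with the same constants. For i.i.d.\ centred Gaussian noise, let $\sigma^2$ be the largest variance of $u(\epsilon_1)$ over linear functionals $u$ of norm at most one. Gaussian concentration and a union bound over intervals give
\[
\Prob\Big(M(\epsilon)>\mathbb E\|\epsilon_1\|+\sigma\sqrt{8\log T}\Big)\le T^{-2},
\]
which supplies $z$ in (A). The norm must be fixed in advance. Known component scales can be built into it, but scales estimated from the same data are not covered.

\subsection{Computation and constants}

The estimator can be computed in polynomial time. Fix an integer $\delta\ge\delta_0$ and a value $\zeta$ among the $\mathcal O(T^2)$ residual norms of possible segments. Form a directed graph whose vertices are the pairs $(b,b')$ with $b'-b\ge\delta$ and residual norm at most $\zeta$. Join $(b,b')$ to $(b',b'')$ if their fitted coefficients of $t^k$ differ in norm by more than $K\zeta\delta^{-k-1/2}$. Every path from $0$ to $T$ is a certified candidate, and every certified $B$ arises for $\delta=\delta(B)$ and $\zeta=\zeta(B)$. It remains to find a longest path for each $(\delta,\zeta)$.

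This search is much slower than MID, although checking one given candidate takes only $\mathcal O(T^2)$ norm evaluations. Our proofs also give values of $K$ and $C$ that are far too large for practical calibration.

\subsection{Calibration by local permutations}\label{sec:local}

Consider the permutation variant of MID in (S1), on an interval of $n$ points. Permuting within the two sides of the maximising split leaves the contrast at that split unchanged. The exact permutation $p$-value is therefore at least $2^{-n}$, however large the jump is. The next result shows that a similar limit applies to every method that does not use the common distribution of the noise across segments.

\begin{proposition}\label{prop:local}
Let $\delta\ge2$ be an integer, $T\ge3\delta$ and $F>0$. There is a signal with one change-point, and independent symmetric noise that is identically distributed on each of its two segments, under which every $(\delta,F)$-sensitive estimator satisfies
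\[
\Prob(\tilde N>1)\ge\tfrac12\,4^{-\delta}\ \text{ in (S1)},\qquad \Prob(\tilde N>1)\ge\tfrac12\,(2\delta)^{-2\delta}\ \text{ in (S2)}.
\]
\end{proposition}

An overestimation probability of $\mathcal O(1/T)$ under such noise thus needs $\delta$ of order at least $\log T$ in (S1), and $\log T/\log\log T$ in (S2). The example for (S1) satisfies the assumptions of the sign, rank and conformal methods cited in Section~\ref{sec:intro}. Those methods tolerate heterogeneous noise, which ours does not. In exchange, exchangeability over the whole sequence reduces the required spacing to two or three.

\section{Conclusion}\label{sec:conclusion}

In both scenarios, the Gaussian guarantee of MID can be combined with protection against false change-points under every exchangeable noise, at the cost of constants. For a fixed target spacing $\delta_0\ge2$ and $N+1\le T/(8\delta_0)$, the best possible protection is of order $T^{1-\delta_0}$ for means and $(N+1)T^{1-\delta_0}$ for slopes.

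The protection is one-sided. A single extreme noise value can inflate $\zeta(B)$ and leave real changes uncertified, which is why the signal condition involves $M(\epsilon)$. We leave open whether a similar check exists with practical constants, or with the local spacing of each change in place of the minimal one.

\appendix

\section{Proof of Theorem \ref{thm:cert}}\label{app:cert}

We begin with three lemmas. The word ``polynomial'' always means an $\mathbb R^d$-valued polynomial of degree at most $k$.

For $x\in(\mathbb R^d)^{10}$, let ${\rm diam}(x)=\max_{i,i'}\|x_i-x_{i'}\|$. A measurable function $w:(\mathbb R^d)^{10}\to[0,\infty)$ is a \emph{witness} if the entries of every $x$ can be rearranged into some $x'$ with $w(x')\ge{\rm diam}(x)/20$.

\begin{lemma}\label{lem:out}
Let $e_1,\dots,e_n$ be exchangeable random vectors, with $n\ge10$. For $1\le l\le n/10$, let $w_l$ be a witness, and put $W=\max_l w_l(e_{10l-9},\dots,e_{10l})$. There is a random set $\mathcal E\subseteq[1,n]$ such that
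\begin{itemize}
\item[(a)] $\|e_i-e_{i'}\|\le40W$ for all $i,i'\notin\mathcal E$;
\item[(b)] $\Prob(S\subseteq\mathcal E)\le C_mn^{-m}$ for every fixed set $S$ of $m\ge1$ indices, where $C_m$ depends only on $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s_i$ be the smallest $s$ such that more than $n/2$ of the vectors lie within distance $s$ of $e_i$. Put $\mathcal E=\{i:s_i>20W\}$. Two sets of more than $n/2$ indices intersect, so $\|e_i-e_{i'}\|\le s_i+s_{i'}$. This gives (a).

For (b), exchangeability lets us assume that $e_i=v_{\pi(i)}$, where $v_1,\dots,v_n$ are fixed and $\pi$ is a uniform random permutation. Call $\pi(i)$ the label at position $i$. The radius $s_i$ depends only on this label. Write $s(a)$ for the radius of label $a$, and number the labels so that $s(1)\ge\dots\ge s(n)$. By minimality of $s(a)$, at least $n/2$ labels $a'$ satisfy $\|v_{a'}-v_a\|\ge s(a)$.

Condition on the labels at the positions in $S$, and let $q$ be the largest of them. If $S\subseteq\mathcal E$, then $20W<s(q)$. We claim that, for $q\ge200(m+1)$,
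\begin{equation}\label{eq:geom}
\Prob\big(20W<s(q)\mid\text{the labels on }S\big)\le(1-c_0)^{\lfloor q/50\rfloor},\qquad c_0=\frac{3}{16\cdot10!}.
\end{equation}
We may assume that $s(q)>0$. Call the intervals $[10l-9,10l]$ windows. A position is \emph{spoilt} if it lies in no window, or in a window in which some label has been revealed.

We reveal further labels in $\lfloor q/50\rfloor$ rounds, each of which spoils at most one new window. Before any round, the number of spoilt positions is at most
\[
10m+9+q/5\le q/4\le n/4 ,
\]
and so is the number of revealed labels. Take the smallest unrevealed label $a$, so that $a\le q$. If it occupies a spoilt position, reveal that position and end the round. Otherwise reveal its window, then the set of the other nine labels in that window, and then the order of the ten labels.

Given the past, $a$ lies in an unspoilt window with probability at least $3/4$. At least $n/4$ unrevealed labels $a'$ satisfy $\|v_{a'}-v_a\|\ge s(a)\ge s(q)$, so the window then contains one of them with probability at least $1/4$. In that case some order of its labels gives $w_l\ge s(q)/20$, and the order is uniform. Hence each round shows that $20W\ge s(q)$ with conditional probability at least $c_0$. This proves \eqref{eq:geom}.

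There are at most $mq^{m-1}$ assignments of labels to $S$ with largest label $q$. Each has probability $(n-m)!/n!\le(m/n)^m$. Therefore
\[
\Prob(S\subseteq\mathcal E)\le\Big(\frac mn\Big)^m\Big\{\sum_{q<200(m+1)}mq^{m-1}+\sum_{q\ge1}mq^{m-1}(1-c_0)^{\lfloor q/50\rfloor}\Big\}=C_mn^{-m}.\qedhere
\]
\end{proof}

For a block length $h$, the $i$th block is $((i-1)h,ih]$, and we write $\bar x_i=h^{-1/2}\sum_{(i-1)h<t\le ih}x_t$. Let $\mathcal G_h$ be the set of sequences on $[1,10h]$ that, for some $b$, equal one polynomial for $t\le b$ and another for $t>b$.

\begin{lemma}\label{lem:wit}
For every $a\in(\mathbb R^d)^{10}$ and $h\ge1$, the following functions are witnesses:
\begin{itemize}
\item[(a)] $w(x)=\min\{\|D(a+x)_{k+1}\|,\ \|D(a+x)_{k+2}\|\}$;
\item[(b)] $w(x)=\inf_{g\in\mathcal G_h}\max_{1\le i\le10}\|a_i+x_i-\bar g_i\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Both functions are continuous. Let $u,v$ be entries of $x$ with $\|u-v\|=\rho={\rm diam}(x)$. We may assume that $\rho>0$.

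(a) It is enough to find three rearrangements for which the three values of $Dx_{k+1}$ are pairwise at least $\rho/10$ apart, and likewise for $Dx_{k+2}$. Indeed, two of the three attain the minimum in $w$ at the same index, and one of these two then has $w\ge\rho/20$.

Let $y$ be a third entry. Suppose first that $y$ is at least $\rho/10$ away from both $u$ and $v$. Put $u$, $v$ and $y$ in turn at position 2, and keep three other entries fixed at positions 1, 3 and 4. This works because $x_2$ has a non-zero integer coefficient in both differences.

Otherwise we may assume that $\|y-v\|<\rho/10$. Distribute $u,v,y$ over the positions $1,2,3$ if $k=0$, or $2,3,5$ if $k=1$. Put $u$ in each of these positions in turn, and keep the other seven entries fixed. The coefficients of the three positions in the two differences are
\[
(-1,1,0)\text{ and }(0,-1,1)\ \text{ if }k=0,\qquad(-2,1,0)\text{ and }(1,-2,0)\ \text{ if }k=1.
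\]
Each difference equals a fixed vector plus $c(u-v)+c'(y-v)$, where $c$ and $c'$ are the coefficients at the positions of $u$ and $y$. The integer $c$ takes three distinct values, and $c'$ varies by at most 3. The values are therefore pairwise at least $\rho-3\rho/10$ apart.

(b) Put $u$ and $v$ at positions 3 and 8, and then exchange them. Suppose that both arrangements have $w<\rho/20$, and take approximations $g,g'\in\mathcal G_h$ that show this. The sequence $q=g-g'$ is piecewise polynomial with at most two breaks. It satisfies $\|\bar q_i\|>9\rho/10$ for $i=3,8$, and $\|\bar q_i\|<\rho/10$ for the other blocks.

One of the halves $[1,5h]$ and $(5h,10h]$ contains at most one break, say the first. Every $t$ in block 3 then lies on the same polynomial piece as blocks 1 and 2, or as blocks 4 and 5. The mean of a polynomial over a block is its value at the centre, and $t$ is within $3h/2$ of the nearer of the two centres. Linear extrapolation gives $\sqrt h\,\|q_t\|\le4\rho/10$. Hence $\|\bar q_3\|\le4\rho/10$, a contradiction.
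\end{proof}

The third lemma handles long segments. It uses Theorem 4.7 of Ledoux and Talagrand (1991). Let $S=\sum_i\xi_iy_i$, with fixed vectors $y_i$ and independent uniform signs $\xi_i$, and let $\mu$ be a median of $\|S\|$. Then
\begin{equation}\label{eq:tal}
\Prob\big(|\,\|S\|-\mu\,|>t\big)\le4\exp\Big(-\frac{t^2}{8\nu}\Big),\qquad \nu=\max_u\sum_iu(y_i)^2,
\end{equation}
where $u$ runs over the linear functionals of norm at most one.

\begin{lemma}\label{lem:sym}
Let $h$ be even, and let the joint law of the random vectors $Y_1,\dots,Y_h$ be invariant under changing the sign of any one of them. Put
\[
Z=\max_{|I|=|I'|}|I|^{-1/2}\Big\|\sum_{i\in I}Y_i-\sum_{i\in I'}Y_i\Big\|,
\]
where $I,I'$ are subintervals of $[1,h]$. For every $\gamma>0$ there are $K_\gamma,C_\gamma$, depending only on $\gamma$, such that $\|\sum_{i=1}^hY_i\|\le K_\gamma\sqrt h\,Z$ with probability at least $1-C_\gamma h^{-\gamma}$.
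\end{lemma}

\begin{proof}
We may assume that $h$ is large and that $Y_i=\xi_iy_i$, with fixed $y_i$ not all zero. Rescale so that $\nu=h$ in \eqref{eq:tal}. Let $u$ attain the maximum there, and put $a_i=u(y_i)$.

We first show that
\begin{equation}\label{eq:Z}
\Prob\big(Z<\tfrac12\sqrt{\log h}\big)\le h^{-\gamma}.
\end{equation}
Since $\sum_ia_i^2=h$, some $|a_i|$ is at most 1. If another exceeds $\sqrt{\log h}$, then singletons give $Z\ge\sqrt{\log h}-1$, and \eqref{eq:Z} holds.

Otherwise put $\ell=\lfloor\sqrt h\rfloor$, and cut $[1,h]$ into groups of $2\ell$ consecutive indices and a shorter remainder. Call a group heavy if the sum of $a_i^2$ over it is at least $\ell$. The other groups contribute at most $h/2$ to $\sum_ia_i^2$. The remainder contributes at most $2\ell\log h\le h/4$. Each heavy group contributes at most $2\ell\log h$, so there are at least $\sqrt h/(8\log h)$ heavy groups.

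Let $I,I'$ be the two halves of a heavy group. By the Berry--Esseen theorem, for large $h$,
\[
\Prob\Big(\sum_I\xi_ia_i-\sum_{I'}\xi_ia_i\ge\tfrac12\sqrt{\ell\log h}\Big)\ge1-\Phi\big(\tfrac12\sqrt{\log h}\big)-\sqrt{\frac{\log h}{\ell}}\ge h^{-1/7},
\]
where $\Phi$ is the standard normal distribution function. The groups are independent, so the left side of \eqref{eq:Z} is at most $\exp\{-h^{5/14}/(8\log h)\}$. This proves \eqref{eq:Z}.

The vectors $S=\sum_iY_i$ and $S'=\sum_{i\le h/2}Y_i-\sum_{i>h/2}Y_i$ have the same law, and $\|S'\|\le\sqrt h\,Z$. Apply \eqref{eq:tal} to both, with $t=\sqrt{8\gamma h\log h}$. Together with \eqref{eq:Z}, this gives, with probability at least $1-9h^{-\gamma}$,
\[
\|S\|\le\|S'\|+2t\le\big(1+4\sqrt{8\gamma}\big)\sqrt h\,Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
By enlarging $C$, we may assume that $T$ exceeds any given constant depending on $\delta_0$. Put $\delta_1=4\delta_0+4$. We treat three ranges of $\delta$, on three events that do not depend on $B$. For a candidate $B$ we write $\zeta=\zeta(B)$.

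\medskip\noindent\textbf{Step 1: $\delta_0\le\delta\le\delta_1$.}
If $t\notin B$, then $[t-k,t+1]$ lies in one segment of $B$. Hence
\begin{equation}\label{eq:flat}
\|DX_t\|\le4\zeta\qquad\text{for }t\notin B .
\end{equation}
Apply Lemma~\ref{lem:out} to $\epsilon_1,\dots,\epsilon_T$, using the witnesses of Lemma~\ref{lem:wit}(a) with $a$ equal to the values of $f$ in each window. Two consecutive times cannot both belong to $B$, so $W\le4\zeta$ for every candidate.

Call the times in $\mathcal E$ \emph{bad} and the others \emph{good}. Let $A_1$ be the event that
\begin{itemize}
\item[(i)] every interval of $\delta_0+1$ times contains at most $\delta_0-1$ bad times;
\item[(ii)] in (S2), every interval $[r_j-\delta_0,r_j+\delta_0]$ with $0\le j\le N$ contains at most $\delta_0-2$ bad times.
\end{itemize}
Lemma~\ref{lem:out}(b), with $m=\delta_0$ for (i) and $m=\delta_0-1$ for (ii), gives
\[
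\Prob(A_1^c)\le C'T\cdot T^{-\delta_0}+C'k(N+1)T^{1-\delta_0}\le2C'\alpha_T .
\]
Here and below, $C'$ depends only on $\delta_0$.

We work on $A_1$. Choose a good time $t_0$ and put $e_t=\epsilon_t-\epsilon_{t_0}$. Then $De=D\epsilon$, and $\|e_t\|\le160\zeta$ at all good times. We write $\mathcal O(\zeta)$ for a vector whose norm is at most $\zeta$ times a constant depending only on $\delta_0$. A point $b=b_j$ certified at a scale $\delta\le\delta_1$ has $\|\hat\theta_j\|>K\delta_1^{-3/2}\zeta$. We take $K$ so large that this bound dominates the finitely many $\mathcal O(\zeta)$ terms below.

\medskip\noindent\textbf{Step 1.1: Scenario (S1).}
For a certified $b=b_j$, let $s(b)$ be the last good time not exceeding $b$, and let $t(b)$ be the first good time after $b$. By (i),
\[
b-\delta_0<s(b)\le b<t(b)\le b+\delta_0 .
\]
Thus $s(b)\in J_{j-1}$ and $t(b)\in J_j$, and so
\[
f_{t(b)}-f_{s(b)}=\hat\theta_j+\mathcal O(\zeta)\ne0 .
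\]
The interval $[s(b),t(b)-1]$ therefore contains a point of $R$, at distance less than $\delta_0$ from $b$. If $b<b'$ are certified, then $t(b)$ is a good time not exceeding $b'$, so $t(b)\le s(b')$. The intervals are disjoint, which gives the required injection.

\medskip\noindent\textbf{Step 1.2: Scenario (S2).}
For $t\notin R$ we have $De_t=DX_t$. Summing second differences and using \eqref{eq:flat} gives the following fact.
\begin{itemize}
\item[$(*)$] Suppose that an interval has at most $\delta_0+1$ points and no interior point in $B\cup R$. On this interval, $e$ differs by $\mathcal O(\zeta)$ from the line through any two of its values. In particular, $e=\mathcal O(\zeta)$ throughout if the interval contains two good times.
\end{itemize}

We claim that \emph{if $b=b_j$ is certified and $R$ does not meet $(b-\delta_0,b]$, then $R$ has at least two points in $(b,b+\delta_0)$.}

The interval $[b-\delta_0,b]\cap[1,T]$ contains two good times. This follows from (i) if $b>\delta_0$, and from (ii) applied to $r_0=0$ if $b=\delta_0$. By $(*)$, both $e_{b-1}$ and $e_b$ are $\mathcal O(\zeta)$. Since $b-1,b\in J_{j-1}$ and $b,b+1\in J_j$, and since $b\notin R$, we have $De_b=DX_b=\hat\theta_j+\mathcal O(\zeta)$. Hence $e_{b+1}=\hat\theta_j+\mathcal O(\zeta)$.

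Suppose that the claim fails. Let $u$ be the only point of $R$ in $(b,b+\delta_0)$, or put $u=b+\delta_0$ if there is none. By $(*)$,
\[
e_t=(t-b)\hat\theta_j+\mathcal O(\zeta),\qquad b\le t\le u ,
\]
so all times in $(b,u]$ are bad. If $u=b+\delta_0$, this contradicts (i). If $u<b+\delta_0$, then $[u,b+\delta_0]$ contains at most one good time, because otherwise $(*)$ would give $e_u=\mathcal O(\zeta)$. The interval $(b,b+\delta_0]$ then contains at least $\delta_0-1$ bad times, all within $\delta_0$ of $u\in R$. This contradicts (ii) and proves the claim.

For a certified $b$, let $\iota(b)$ be the largest point of $R$ in $(b-\delta_0,b]$ if there is one. Otherwise let it be the smallest point of $R$ in $(b,b+\delta_0)$. Let $b<b'$ be certified. If $\iota(b)\le b$, then $\iota(b')>b'-\delta_0\ge b\ge\iota(b)$. If $\iota(b)>b$, the claim gives $r\in R$ with $\iota(b)<r<b'$, and the definition of $\iota$ gives $\iota(b')\ge r$. So $\iota$ is injective, and it moves each point by less than $\delta_0$.

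\medskip
In Steps 2 and 3 we show that each certified point $b$ is at distance less than $\delta/2$ from $R$. This is enough, because these neighbourhoods are disjoint.

\medskip\noindent\textbf{Step 2: $\delta_1<\delta\le\sqrt T$.}
For each $h\le\sqrt T$, the block sums $\bar\epsilon_1,\dots,\bar\epsilon_n$ are exchangeable, where $n=\lfloor T/h\rfloor\ge\lfloor\sqrt T\rfloor$. Apply Lemma~\ref{lem:out} to them, using the witnesses of Lemma~\ref{lem:wit}(b) with $a$ equal to the block sums $\bar f_i$ in each window. Call a block good if its index is outside $\mathcal E$.

Let $A_2$ be the event that, for every $h\le\sqrt T$, any $2\delta_0+1$ consecutive blocks include two good ones. Lemma~\ref{lem:out}(b) with $m=2\delta_0$ gives
\[
\Prob(A_2^c)\le C'\sqrt T\,(\sqrt T)^{1-2\delta_0}=C'T^{1-\delta_0}.
\]

We work on $A_2$ and take $h=\lfloor\delta/\delta_1\rfloor\ge\delta/(2\delta_1)$. A window of ten blocks has $10h\le\delta$ time points, so it meets at most two of the intervals $(b_i,b_{i+1}]$. On the window, the fit that equals $p_i$ on $(b_i,b_{i+1}]$ is therefore a translate of an element of $\mathcal G_h$. Each block splits into at most two intervals that lie in single segments. It follows that $W\le\sqrt2\,\zeta$.

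Suppose that $b=b_j$ is at distance at least $\delta/2$ from $R$, and put $\ell=(2\delta_0+2)h\le\delta/2$. Then $f$ equals a single polynomial $P$ on $(b-\ell,b+\ell]$. Each of $(b-\ell,b]$ and $(b,b+\ell]$ contains $2\delta_0+1$ complete blocks, and hence two good ones.

Let $\mu$ be the value of $\bar\epsilon_i$ at one fixed good block. On the two good blocks to the right of $b$, the polynomial $p_j-P-h^{-1/2}\mu$ has normalised sums of norm at most $\zeta+40W\le58\zeta$. Its values at the two block centres, which are at least $h$ apart, have norm at most $58\zeta h^{-1/2}$. Its coefficient of $t^k$ thus has norm at most $116\zeta h^{-k-1/2}$. The same holds for $p_{j-1}-P-h^{-1/2}\mu$, using the blocks to the left. Subtracting,
\[
\delta^{k+1/2}\hat\Delta_j\le232(2\delta_1)^{3/2}\zeta .
\]
For large $K$, the point $b$ is not certified at scale $\delta$.

\medskip\noindent\textbf{Step 3: $\delta>\sqrt T$.}
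Consider all pairs $(b,h)$ such that $h\ge\sqrt T/5$ is even, $(b-2h,b+2h]\subseteq[1,T]$, and $f$ is a single polynomial on this interval. For $1\le i\le h$, put
\[
Y_i=\begin{cases}X_{b+i}-X_{b-h+i},&k=0,\\ (X_{b+h+i}-X_{b+i})-(X_{b-h+i}-X_{b-2h+i}),&k=1.\end{cases}
\]
The signal cancels in $Y_i$, and different $i$ use disjoint sets of times. Exchanging the noise vectors of $Y_i$ on the right of $b$ with those on the left changes the sign of $Y_i$ alone. So Lemma~\ref{lem:sym} applies.

Let $A_3$ be the event that its conclusion holds for all these pairs, with $\gamma=2\delta_0+2$. There are at most $T^2$ pairs, so $\Prob(A_3^c)\le C'T^{2-\gamma/2}=C'T^{1-\delta_0}$.

We work on $A_3$. Suppose that $b=b_j$ is at distance at least $\delta/2$ from $R$, and take $h=2\lfloor\delta/8\rfloor$. For large $T$ we have $\delta/5\le h\le\delta/4$, so $(b,h)$ is one of the pairs above. The vector $Y_i-h^k\hat\theta_j$ is a signed sum of at most four residuals. Hence, for every interval $I\subseteq[1,h]$,
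\[
\Big\|\sum_{i\in I}\big(Y_i-h^k\hat\theta_j\big)\Big\|\le4\zeta\sqrt{|I|}.
\]
This gives $Z\le8\zeta$. Taking $I=[1,h]$, it also gives
\[
h^{k+1}\hat\Delta_j\le\Big\|\sum_{i=1}^hY_i\Big\|+4\zeta\sqrt h\le(8K_\gamma+4)\zeta\sqrt h .
\]
Thus $\delta^{k+1/2}\hat\Delta_j\le5^{3/2}(8K_\gamma+4)\zeta$, and for large $K$ the point $b$ is not certified at scale $\delta$.

\medskip
Every requirement on $K$ depends only on $\delta_0$. The conclusion of the theorem holds on $A_1\cap A_2\cap A_3$, which has probability at least $1-C\alpha_T$.
\end{proof}

\section{Proofs of Theorem \ref{thm:est} and Corollary \ref{cor:gauss}}\label{app:est}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Theorem~\ref{thm:cert}, applied to $\hat B$, gives $\Prob(\hat N>N)\le C\alpha_T$. The rest of the argument is deterministic, and we may assume that $N\ge1$.

\medskip\noindent\textbf{Step 1: Least squares.}
Let $J$ be an interval of $n\ge k+1$ points, and let $p$ be the least squares polynomial of a sequence $x$ on $J$. Let $\beta$ be its coefficient of $t^k$. We show that
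\begin{equation}\label{eq:LS}
\|\beta\|\le12\,n^{-k-1/2}M_J(x),\qquad M_J(x-p)\le8M_J(x).
\end{equation}
We may take $J=[1,n]$. The mean of $x$ has norm at most $n^{-1/2}M_J(x)$, which settles the case $k=0$. For $k=1$,
\[
\beta=\frac{12}{n(n^2-1)}\sum_{t=1}^n\Big(t-\frac{n+1}2\Big)x_t=\frac{6}{n(n^2-1)}\sum_{i=1}^{n-1}\Big(\sum_{t>i}x_t-\sum_{t\le i}x_t\Big).
\]
Each bracket on the right has norm at most $2\sqrt n\,M_J(x)$, which gives the first bound. It follows that $\|p(t)\|\le7n^{-1/2}M_J(x)$ on $J$. Hence $M_J(p)\le7M_J(x)$, which gives the second.

\medskip\noindent\textbf{Step 2: The true set is certified.}
Assume (A) and $M(\epsilon)\le z$. The set $R$ is a candidate. On each of its segments $f$ is a polynomial, and each segment has at least $\delta_T$ points. Applying \eqref{eq:LS} to $x=\epsilon$ gives $\zeta(R)\le8z$ and, for the fit based on $R$,
\[
\delta_T^{k+1/2}\hat\Delta_j\ge\delta_T^{k+1/2}\Delta_j-24z>8Kz\ge K\zeta(R).
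\]
So $R$ is certified, and $\hat N\ge N$.

\medskip\noindent\textbf{Step 3: Localisation.}
Suppose in addition that $\hat N\le N$. Then $\hat N=N$, and the tie-breaking rule gives $\zeta(\hat B)\le\zeta(R)\le8z$.

Fix $j$, and let $h$ be the minimum of $\delta_T$ and the distance from $r_j$ to $\hat B$. If $h\ge1$, then the intervals
\[
[r_j-h+1-k,\ r_j]\cap[1,T]\qquad\text{and}\qquad[r_j+1-k,\ r_j+h]
\]
lie in one segment of $\hat B$. Let $p$ be the fit on that segment. Each of the two intervals has at least $\max\{h,k+1\}$ points. On each of them, $f-p$ is a polynomial with multiscale norm at most $9z$, so by \eqref{eq:LS} its coefficient of $t^k$ has norm at most $108zh^{-k-1/2}$. The two coefficients differ by $Df_{r_j}$. Therefore
\[
h^{k+1/2}\Delta_j\le216z ,
\]
and this is trivially true if $h=0$.

By (A), $(h/\delta_T)^{k+1/2}<1/3$, so $h<\delta_T/2$. The points of $\hat B$ nearest to $r_1,\dots,r_N$ are thus distinct and increasing. Since $\hat N=N$, the one nearest to $r_j$ is $\hat r_j$, and $h=|\hat r_j-r_j|$.
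\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Take $z=\sigma\sqrt{8\log(Td^{1/4})}$. A union bound over the $d$ components and the at most $T^2$ intervals gives
\[
\Prob(M(\epsilon)>z)\le2dT^2e^{-z^2/(2\sigma^2)}=2T^{-2}.
\]
Since $N+1\le T$ and $\delta_0=k+2$, we have $\alpha_T\le1/T$. Now apply Theorem~\ref{thm:est}.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:local}}\label{app:lower}

Let $v$ be a multiple of the first coordinate vector with $\|v\|=F$. In both proofs $\epsilon_t=G_t+U_tv$, where the $G_t$ are i.i.d.\ standard Gaussian vectors, and the $U_t$ are independent symmetric integers, independent of the $G_t$.

Given a signal $f$ with $N$ change-points, call an integer sequence $u$ \emph{misleading} if $f+uv$ has more than $N$ change-points, spacing at least $\delta$, and all changes of norm at least $F$. Given $U=u$, the data follow the standard Gaussian model with signal $f+uv$. Every $(\delta,F)$-sensitive estimator therefore satisfies
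\begin{equation}\label{eq:mislead}
\Prob(\tilde N>N)\ge\tfrac12\,\Prob(U\text{ is misleading}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\delta=\delta_0$ and take $r_j=2\delta j$ for $1\le j\le N$, so that $r_N\le T/4-2\delta$. Let $U_t$ take each of the values $\pm1,\dots,\pm\delta$ with probability $1/(2\delta T)$, and let it be zero otherwise. The law of $\epsilon_t$ is symmetric and within total variation distance $1/T$ of the standard Gaussian law. A given sequence with $m\ge1$ non-zero entries from this range has probability
\[
(2\delta T)^{-m}(1-1/T)^{T-m}\ge e^{-1}(2\delta T)^{-m}.
\]

\noindent\textbf{Step 1: Scenario (S1).}
Take $f_t=v\sum_{j=1}^N\mathbf 1\{t>r_j\}$. For every integer $a$ with $T/4\le a\le T-2\delta$, the sequence $u_t=\mathbf 1\{a<t\le a+\delta\}$ is misleading. There are at least $T/2$ such values of $a$. By \eqref{eq:mislead},
\[
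\Prob(\tilde N>N)\ge\frac{T}{4e}(2\delta T)^{-\delta}.
\]

\noindent\textbf{Step 2: Scenario (S2).}
Take $f_t=\delta v\sum_{j=1}^N(t-r_j)_+$. If $\delta=1$, the sequences of Step 1 are again misleading, and the bound of Step 1 is a positive constant.

Let $\delta\ge2$. Let $u$ take the values $\delta-1,\delta-2,\dots,1$ at the times $r,\dots,r+\delta-2$, and let it vanish elsewhere. If $r=r_j$ with $1\le j\le N$, its non-zero second differences are
\[
Du_{r-1}=\delta-1,\qquad Du_r=-\delta,\qquad Du_{r+\delta-1}=1 .
\]
Adding $uv$ to $f$ removes the change-point $r_j$ and creates two new ones, at $r_j-1$ and $r_j+\delta-1$. If instead $r=1$, then $u_t=(\delta-t)_+$, and adding $uv$ creates one new change-point at $\delta$.

In every case the spacing stays at least $\delta$ and all changes have norm at least $F$. We have found $N+1$ misleading sequences, each with $\delta-1$ non-zero entries. By \eqref{eq:mislead},
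\[
\Prob(\tilde N>N)\ge\frac{N+1}{2e}(2\delta T)^{1-\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Put the change-point at $2\delta$, and let $U_t=0$ for $t>2\delta$.

In (S1), take $f_t=2v\mathbf 1\{t>2\delta\}$ and let $U_1,\dots,U_{2\delta}$ be uniform signs. The sequence equal to $1$ on $[1,\delta]$ and $-1$ on $(\delta,2\delta]$ is misleading and has probability $4^{-\delta}$.

In (S2), take $f_t=v(t-2\delta)_+$ and let $U_1,\dots,U_{2\delta}$ be uniform on $\{1-\delta,\dots,\delta-1\}$. The sequence $u_t=(\delta-t)_+$ is misleading and has probability at least $(2\delta)^{-2\delta}$.

In both cases the result follows from \eqref{eq:mislead}.
\end{proof}

\end{document}
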